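# Exact polynomial-size formulations of chance constrained 0–1 quadratic programs with a fixed number of random rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider 0–1 quadratic programs with a joint probabilistic constraint on $K$ normally distributed rows. Cheng, Houda and Lisser gave mixed integer relaxations whose values tend to the optimum as the number of tangent points grows. For fixed $K$ and rational means, covariances and equality constraints, we prove that there exists an exact mixed integer linear formulation of polynomial size with no additional integer variable. This holds for every probability level in $(0,1)$. The rows may be coupled by a Gumbel–Hougaard copula, or be jointly normal with arbitrary covariance. The proof uses the geometry of Pfaffian sets and does not give an efficient construction. We also show that the tangent relaxation can need exponentially many points to reach the optimal value when $K=2$. For jointly normal rows, our size bound cannot be made polynomial in $K$ unless #P has polynomial-size circuits.

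**Keywords** Stochastic programming · Joint probabilistic constraints · 0–1 quadratic program · Copula theory · Exact formulation · Pfaffian functions

## 1 Introduction

The subject of this paper is the *chance constrained 0–1 quadratic program* (QCC)

$$\min x^TQx+c^Tx\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad Ax=b,\quad x\in\{0,1\}^n. \tag{1}$$

Here $T$ is a random $K\times n$ matrix with normally distributed rows $T_k^T$, the level $p$ lies in $(0,1)$, and all other data are deterministic.

Cheng and Lisser treated independent rows through piecewise linear approximations [12, 13]. Cheng, Houda and Lisser [11] extended this approach to (QCC) with a Gumbel–Hougaard copula; see [10] for elliptical rows and Archimedean copulas. For $p\ge1/2$, Theorem 1 of [11] states that a mixed integer conic program built on $N$ tangent points bounds (1) from below. If $x=0$ is infeasible and the points are equally spaced, the bound converges to the optimal value as $N\to\infty$. No estimate of the required $N$ is given.

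Later treatments of the normal distribution function are also approximate. Dey, Mehrotra and Subramanyam [14] reach accuracy $\tau$ in a Gaussian mixture constraint with $O(\sqrt{\ln(1/\tau)/\tau})$ linear pieces. Barbosa and Löfberg [2] use approximations representable by exponential cones. For the second-order cone, the logarithm and the exponential, there are lifted approximations of size polynomial in $\ln(1/\tau)$ [4, 15, 23].

Even the last rate does not by itself give a small exact formulation of (1). The probability takes up to $2^n$ values, and the error has to be smaller than the gap between the two values adjacent to $p$. We know of no singly exponential lower bound on this gap.

We show that no such bound is needed. Suppose that $K$ is fixed and that $A$, $b$, the means and the covariances are rational. Then (1) is equivalent to a mixed integer linear program (MILP) of polynomial size whose only integer variables are the components of $x$. The size bound does not depend on $d$, $p$ or the copula parameter, which may be irrational. We need neither $p\ge1/2$ nor the infeasibility of $x=0$. The result also covers every jointly normal matrix $T$, for which the copula of $Tx$ generally varies with $x$. To our knowledge, no exact formulation of polynomial size was known even for two independent rows. Ours is an existence result, and the degree of the polynomial depends on $K$.

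The method comes from Diophantine geometry. Bombieri and Pila [7] and Pila and Wilkie [18] place the rational points of a transcendental set on a few algebraic hypersurfaces. We use the pigeonhole version of their argument [22] and the parametrization lemma of Binyamini, Novikov and Zak [5]. Points close to such sets were studied by Habegger [16] and, for the correct rounding of functions, by Brisebarre and Hanrot [9]. What we add is a recursion which decides on which side of a transcendental boundary an integer point lies, however close to the boundary it is.

Section 2 describes the probabilistic constraint by a Pfaffian set and studies the integer points of such sets. Section 3 gives the exact MILP, and Sect. 4 proves two lower bounds. Throughout, $k$ and $l$ range over $1,\dots,K$. Subscripts in $O_F(\cdot)$ and $\mathrm{poly}_F(\cdot)$ list the parameters on which the constant or the polynomial may depend. A *circuit* is a Boolean circuit with binary AND gates, NOT gates and constants.

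## 2 Pfaffian description

Write $\varrho(x)=\Pr\{Tx\le d\}$. Let $\mu_k$ be the mean of $T_k$, and let $\Phi$ be the standard normal distribution function.

### 2.1 Row dependence

We consider two models.

**Model (C).** This is the model of [11]. The covariance matrices $\Sigma_k$ of the rows are positive definite. For some $\theta\ge1$ and every binary $x\ne0$, the vector $Tx$ has the Gumbel–Hougaard copula

$$C_\theta(u)=\exp\Big\{-\Big[\sum_k(-\ln u_k)^\theta\Big]^{1/\theta}\Big\}.$$

Independent rows correspond to $\theta=1$. Put

$$g_k(x)=\frac{d_k-\mu_k^Tx}{\sqrt{x^T\Sigma_kx}},\qquad G(t)=(-\ln\Phi(t))^\theta,\qquad \beta=(-\ln p)^\theta.$$

For binary $x\neq0$ we have $\varrho(x)=C_\theta(\Phi(g_1(x)),\dots,\Phi(g_K(x)))$, and therefore

$$\varrho(x)\ge p\iff\sum_kG(g_k(x))\le\beta. \tag{2}$$

**Model (N).** The entries of $T$ are jointly normal, with $\Sigma_{kl}=\operatorname{Cov}(T_k,T_l)$. Singular covariances are allowed. The vector $Tx$ is then normal with mean $(\mu_k^Tx)_k$ and covariance matrix $(x^T\Sigma_{kl}x)_{k,l}$.

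In both models we assume that $A$, $b$, the means and the covariances are rational. Their total binary encoding length is denoted by $L$, with $L\ge\max\{2,n,K\}$.

### 2.2 Pfaffian sets

**Definition 1** Let $U\subseteq\mathbb R^q$ be a product of open intervals. Analytic functions $f_1,\dots,f_s$ on $U$ form a *Pfaffian chain* if each first partial derivative of each $f_i$ is a real polynomial in the coordinates and $f_1,\dots,f_i$. A *Pfaffian function* is a real polynomial in the coordinates and the members of a chain.

For example, $(e^t)$ and $(\Phi',\Phi)$ are Pfaffian chains on $\mathbb R$.

Start from real algebraic sets and from graphs of Pfaffian functions restricted to compact boxes in their domains. The sets obtained by finitely many Boolean operations, products and coordinate projections are called *definable*. They form an o-minimal structure. In particular, each has a dimension, and the boundary of a definable subset of $\mathbb R^q$ has dimension less than $q$ [21, Chap. 4].

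We use the following quantitative results. Parts (a) and (b) belong to the sharp o-minimality of this structure. Part (c) is the sharp Yomdin–Gromov lemma of [5].

**Proposition 1** (Binyamini and Vorobjov [6]; Binyamini, Novikov and Zak [5]) *The definable sets can be arranged in classes $\Omega_{F,D}$, increasing in the format $F$ and the degree $D$, such that $F$ bounds the ambient dimension and the following hold.*

*(a) The zero set of a real polynomial of degree $D$ in $q$ variables has format $O_q(1)$ and degree $\mathrm{poly}_q(D)$. The graph of a given Pfaffian function over a compact box in its domain has format and degree bounded independently of the box.*

*(b) Complements, coordinate projections and products with $\mathbb R$ of sets in $\Omega_{F,D}$ have format $O_F(1)$ and degree $\mathrm{poly}_F(D)$. Unions and intersections of $N$ such sets have format $O_F(1)$ and degree $\mathrm{poly}_F(N,D)$.*

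*(c) Let $Z\subseteq[0,1]^q$ belong to $\Omega_{F,D}$ and have dimension $j$. Let $r\ge1$ be an integer and $0<\varepsilon<1/2$. There are $\mathrm{poly}_F(D,r,\ln(1/\varepsilon))$ maps $\varphi:(0,1)^j\to Z$ of class $C^r$ whose coordinates satisfy*

$$|\partial^\alpha\varphi_i|\le\alpha!\qquad(|\alpha|\le r),$$

*such that each point of $Z$ is within $\varepsilon$, in the maximum norm, of a point in the image of one of them.*

By (a) and (b), a first-order formula of fixed shape defines a set of bounded format. The degree of this set is polynomial in the degrees of the sets and polynomials in the formula. The values of the real coefficients do not affect these bounds.

Let $\Phi_j(v;V)$ be the distribution function of the centered normal law on $\mathbb R^j$ with covariance $V\succ0$, and put $\Phi_0=1$. The next lemma follows from Plackett's reduction formula [19].

**Lemma 1** *The function $\Psi(v,C)=\Phi_K(v;CC^T)$ is Pfaffian on the set $U$ of pairs with $v\in\mathbb R^K$ and $C$ lower triangular with positive diagonal.*

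*Proof* Let $\mathcal L$ be the set of Pfaffian functions on $U$. Chains can be concatenated, so $\mathcal L$ is an algebra, and it is closed under partial differentiation. Appending one function to a chain shows that $\mathcal L$ contains $e^f$ for $f\in\mathcal L$, and $1/f$ for positive $f\in\mathcal L$. In the same way it contains every function whose first partial derivatives lie in $\mathcal L$. Hence it contains $\ln f$ and $f^{-1/2}$ for positive $f\in\mathcal L$.

We prove the following by induction on $j$: if $v$ and $V\succ0$ have entries in $\mathcal L$, then $(\partial_v^\alpha\Phi_j)(v;V)\in\mathcal L$ for every multi-index $\alpha$. The case $j=0$ is trivial. Conditioning on coordinate $i$ gives

$$\frac{\partial\Phi_j}{\partial v_i}(v;V)=\frac{e^{-v_i^2/(2V_{ii})}}{\sqrt{2\pi V_{ii}}}\;\Phi_{j-1}\Big(v_{-i}-\frac{v_iV_{-i,i}}{V_{ii}};\ V_{-i,-i}-\frac{V_{-i,i}V_{i,-i}}{V_{ii}}\Big).$$

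The last matrix is positive definite. This identity and its derivatives in $v$ prove the claim for $\alpha\ne0$.

For $\alpha=0$, we use the identities

$$\frac{\partial\Phi_j}{\partial V_{ii}}=\frac12\frac{\partial^2\Phi_j}{\partial v_i^2},\qquad \frac{\partial\Phi_j}{\partial V_{ii'}}=\frac{\partial^2\Phi_j}{\partial v_i\,\partial v_{i'}}\quad(i<i').$$

By the chain rule, all first partial derivatives of the composite function $\Phi_j(v;V)$ on $U$ lie in $\mathcal L$. So does the function itself. □

**Lemma 2** *In either model there are integers $q,F,D$ depending only on $K$, an integer $h=O(L)$, a set $Y\subseteq\mathbb R^q$ in $\Omega_{F,D}$, and a map $w:\{0,1\}^n\to\{0,\dots,2^h\}^q$ computed by a circuit of size $\mathrm{poly}_K(L)$, such that*

$$\varrho(x)\ge p\iff w(x)\in Y\qquad\text{for all binary }x\ne0.$$

*Proof* Let $w^0(x)$ list the numbers $u_k=\mu_k^Tx$, followed by $v_k=x^T\Sigma_kx$ in model (C), or by $V_{kl}=x^T\Sigma_{kl}x$ for $k\le l$ in model (N). Let $a$ be the product of the denominators of the data. For a suitable $h=O(L)$, the map $w=aw^0+2^{h-1}\mathbf 1$ has the required range and circuit size. An affine change of coordinates keeps format and degree bounded, so it suffices to construct the set in the coordinates $w^0$.

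In model (C), take the set of $(u,v)$ for which there exist $\sigma_k>0$, $\gamma_k$ and $\tau_k$ with

$$\sigma_k^2=v_k,\quad \sigma_k\gamma_k=d_k-u_k,\quad \Phi(\gamma_k)=\exp(-e^{\tau_k})\quad\forall k,\qquad\sum_ke^{\theta\tau_k}\le\beta.$$

We restrict $\Phi$ and $\exp$ to a compact interval containing all arguments that arise from the finitely many binary $x\neq0$. The equivalence follows from (2). By Proposition 1, format and degree are bounded in terms of $K$, whatever the length of the interval.

In model (N), choose $p'<p$ larger than every value $\varrho(x)<p$ attained at a binary point. Let $\xi$ be a standard normal vector independent of $T$. By dominated convergence,

$$\Pr\{Tx+\eta\xi\le d+\sqrt\eta\,\mathbf 1\}\longrightarrow\varrho(x)\qquad(\eta\downarrow0).$$

Fix $\eta>0$ so small that, for all binary $x$, the left side is at least $p'$ exactly when $\varrho(x)\ge p$. Take the set of $(u,V)$ for which there exists $C$ with

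$$CC^T=V+\eta^2I,\qquad\Psi(d+\sqrt\eta\,\mathbf 1-u,\,C)\ge p'.$$

Here $\Psi$ is restricted to a compact box in $U$ containing the finitely many arguments that arise from binary points. Lemma 1 and Proposition 1 bound format and degree in terms of $K$. □

### 2.3 Integer points

A polynomial with integer coefficients that is smaller than $1$ in absolute value at an integer point vanishes there. We construct polynomials that are this small on a given set of lower dimension, adapting the argument of [5, 22].

**Lemma 3** *Let $h\ge1$ be an integer and $M=2^h$. Let $Z\subseteq[0,M]^q$ belong to $\Omega_{F,D}$ and have dimension less than $q$. There is a family $\mathcal P$ of $\mathrm{poly}_F(D,h)$ nonzero integer polynomials, of degree $O_q(h^{q-1})$ and with coefficients of $O_q(h^q)$ bits, such that at each point of $Z$ some $P\in\mathcal P$ satisfies $|P|<1/2$.*

*Proof* Let $\nu$ be a positive integer, chosen below. Let $\mathcal Q$ be the set of integer polynomials of degree less than $\nu$ in each variable, with coefficients of absolute value at most $M^\nu$. Put

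$$B=\nu^qM^{(q+1)\nu}2^{q^2\nu},\qquad r=\lceil\log_2(8B)\rceil,\qquad\varepsilon=\frac1{8q\nu B}.$$

Both $r$ and $\ln(1/\varepsilon)$ are $O_q(\nu h)$.

Apply Proposition 1(c) to $Z/M$. After adding dummy variables, each map $\varphi$ is defined on $(0,1)^{q-1}$, which is a single point if $q=1$. Divide this domain into $(2q)^{q-1}$ equal cubes. Fix one map $\varphi$ and one cube $J$, with center $t_0$. Then $\|t-t_0\|_1\le1/4$ on $J$.

Consider a product of $j\le q\nu$ coordinates of $\varphi$, and let $|\alpha|\le r$. By the Leibniz rule, the derivative of order $\alpha$ of this product, divided by $\alpha!$, is bounded in absolute value by the coefficient of $t^\alpha$ in $\prod_{i=1}^{q-1}(1-t_i)^{-j}$. Evaluating this series at $t_i=1/2$ bounds that coefficient by $2^{(q-1)j+|\alpha|}$. Hence, for $P\in\mathcal Q$, the function $f_P(t)=P(M\varphi(t))$ satisfies

$$\frac{|\partial^\alpha f_P|}{\alpha!}\le B\,2^{|\alpha|}\qquad(|\alpha|\le r). \tag{3}$$

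Associate with $P$ the vector

$$\Big(2^{-|\alpha|}\,\partial^\alpha f_P(t_0)/\alpha!\Big)_{|\alpha|<r}. \tag{4}$$

It is linear in $P$ and has at most $r^{q-1}$ coordinates, all in $[-B,B]$. Divide its range into boxes of side $1/(8r^{q-1})$. The number of boxes is at most

$$(16Br^{q-1})^{r^{q-1}}\le2^{C_q\nu^qh^q},$$

where $C_q$ depends only on $q$. On the other hand, more than $2^{h\nu^{q+1}}$ members of $\mathcal Q$ have nonnegative coefficients.

Choose $\nu=\lceil C_qh^{q-1}\rceil$. Two of these members then fall in the same box. Their difference is a nonzero $P\in\mathcal Q$ for which every coordinate of (4) has absolute value at most $1/(8r^{q-1})$.

On $J$, the Taylor polynomial of $f_P$ of degree $r-1$ at $t_0$ therefore has absolute value at most $1/8$. By (3), the remainder is at most

$$B\,2^r\|t-t_0\|_1^r\le B\,2^{-r}\le1/8.$$

Moreover, $y\mapsto P(My)$ is $q\nu B$-Lipschitz on $[0,1]^q$ in the maximum norm. So $|P(My)|\le3/8$ whenever $y\in[0,1]^q$ is within $\varepsilon$ of $\varphi(J)$. Taking one polynomial for each pair $(\varphi,J)$ gives the family $\mathcal P$. □

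A *sign cell* of a finite family of polynomials is a nonempty set obtained by prescribing the sign, $-$, $0$ or $+$, of each member. We recall two facts from [3].

1. A family of $s\ge1$ polynomials of degree at most $\delta\ge1$ on $\mathbb R^q$ has $O_q((s\delta)^q)$ sign cells.
2. *Thom's lemma.* If a finite family of univariate polynomials is closed under differentiation, each of its sign cells is connected.

**Proposition 2** *Let $Y\subseteq\mathbb R^q$ belong to $\Omega_{F,D}$, and let $h\ge1$ be an integer. There is a circuit of size $\mathrm{poly}_F(D,h)$ which decides, for every $u\in\{0,\dots,2^h\}^q$, whether $u\in Y$.*

*Proof* We use induction on $q$, for all formats at once. For $q=0$ a constant circuit suffices.

Let $q\ge1$. Replace $Y$ by $Y\cap[0,2^h]^q$, and let $Z$ be the boundary of this set in $\mathbb R^q$. Then $Z$ has dimension less than $q$, format $O_F(1)$ and degree $\mathrm{poly}_F(D)$. Let $\mathcal P$ be given by Lemma 3.

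Let $\mathcal P^*$ consist of the polynomials $P$ and $P\pm\frac12$, for $P\in\mathcal P$, and of their partial derivatives of all orders. This family has $\mathrm{poly}_F(D,h)$ members and $\mathrm{poly}_F(D,h)$ sign cells. Its restriction to a line parallel to a coordinate axis is closed under differentiation. By Thom's lemma, each sign cell meets each such line in a connected set, possibly empty.

Let $S$ be a sign cell containing an integer point. We claim that, for some coordinate $i$, every line in direction $i$ meets $S$ in a set that is contained in $Y$ or disjoint from $Y$.

Suppose first that some $P\in\mathcal P$ vanishes on $S$. Since $P\ne0$, one of its partial derivatives is a nonzero constant. Among the derivatives of $P$ with nonzero sign on $S$, choose one of least order. Write it as $\partial_i\tilde P$, where $\tilde P$ is a derivative of $P$ of order one less, possibly $P$ itself. On $S$ we have $\tilde P=0$ and $\partial_i\tilde P\ne0$. Hence $S$ contains no nondegenerate segment in direction $i$. Each line in this direction meets $S$ in at most one point, and the claim holds.

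Suppose next that no $P\in\mathcal P$ vanishes on $S$. At an integer point of $S$, every $P\in\mathcal P$ then satisfies $|P|\ge1$. The signs of $P\pm\frac12$ are constant on $S$, so $|P|>1/2$ throughout $S$. By Lemma 3, $S$ does not meet $Z$. Every connected subset of $S$ is therefore contained in $Y$ or disjoint from $Y$, and the claim holds for any $i$.

Let $\mathrm{pr}_i$ delete coordinate $i$, and put $Y_S=\mathrm{pr}_i(Y\cap S)$. The claim gives

$$u\in Y\iff\mathrm{pr}_i(u)\in Y_S\qquad\text{for all }u\in S. \tag{5}$$

By Proposition 1, the set $Y_S\subseteq\mathbb R^{q-1}$ has format $O_F(1)$ and degree $\mathrm{poly}_F(D,h)$. By induction, it has a circuit of size $\mathrm{poly}_F(D,h)$.

The circuit for $Y$ first evaluates all members of $\mathcal P^*$ at $u$ in exact arithmetic. The bounds on degrees and coefficients in Lemma 3 make this a computation of polynomial size. It then compares the resulting signs with those of each cell $S$ containing an integer point, and returns the answer of the circuit for the matching $Y_S$. This answer is correct by (5), and the total size is $\mathrm{poly}_F(D,h)$. □

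## 3 MILP formulation

We turn circuits into linear constraints by the standard device going back to Valiant [20]. Each gate receives a continuous variable $y$. A constant gate fixes $y$, and a NOT gate with input $y'$ imposes $y=1-y'$. An AND gate with distinct inputs $y',y''$ imposes

$$y\ge0,\qquad y\le y',\qquad y\le y'',\qquad y\ge y'+y''-1. \tag{6}$$

If the inputs of a gate are binary, these constraints force $y$ to equal its output. This leads to a program of the form

$$\min\ \langle Q,X\rangle+c^Tx\quad\text{subject to}\quad(x,X,y)\in\Pi,\quad x\in\{0,1\}^n, \tag{7}$$

where $\Pi$ is a polyhedron and $X$, $y$ are continuous.

**Theorem 1** *For every $K$ there is a constant $\kappa(K)$ with the following property. Consider (QCC) in model (C) or (N), where $A$, $b$, the means and the covariances are rational with encoding length $L$. Let $d\in\mathbb R^K$, $p\in(0,1)$ and, in model (C), $\theta\ge1$ be arbitrary.*

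*There exists a polyhedron $\Pi$, described with at most $L^{\kappa(K)}$ variables and inequalities and with all coefficients and right-hand sides in $\{0,\pm1\}$, such that a binary vector $x$ is feasible for (QCC) if and only if it extends to a point of $\Pi$. The extension is unique and has $X=xx^T$.*

*Consequently, for all $Q$ and $c$, program (7) has the same optimal value and the same optimal vectors $x$ as (QCC).*

*Proof* Take $w$ and $Y$ from Lemma 2. Compose the circuit for $w$ with the circuit that Proposition 2 gives for $Y$. Since $F$ and $D$ depend only on $K$ and $h=O(L)$, the result has size $\mathrm{poly}_K(L)$. It decides whether $\varrho(x)\ge p$ for every binary $x\neq0$.

Add gates that detect $x=0$ and return the correct constant in that case; it is $1$ exactly when $d\ge0$. Add gates that test $Ax=b$. We obtain a circuit of size $\mathrm{poly}_K(L)$ whose output is $1$ exactly at the feasible points of (QCC).

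Define $\Pi$ by the constraints of all gates and the requirement that the output equal $1$. Add the equations $X_{ii}=x_i$ and, for $i\ne j$, the inequalities (6) for $X_{ij}$ with inputs $x_i,x_j$. Each equation is written as two inequalities.

For binary $x$, induction along the circuit shows that every gate variable equals the value of its gate. Likewise $X=xx^T$. Thus an extension exists exactly when $x$ is feasible, it is unique, and the two objectives agree on it. □

Theorem 1 uses the probabilistic model only through Lemma 2. The proof of that lemma applies equally to normal rows with a Clayton, Frank or Joe copula, since these are given by fixed formulas in arithmetic operations, exponentials and logarithms.

The proof gives no polynomial-time procedure for finding $\Pi$, and we make no claim about the strength of the continuous relaxation of (7).

## 4 Lower bounds

### 4.1 Tangent approximation

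Consider model (C) with $p\ge1/2$, and put

$$H(z)=\Phi^{-1}\big(p^{z^{1/\theta}}\big)=G^{-1}(\beta z),\qquad 0<z\le1.$$

Let $H_N$ be the maximum of the tangents to $H$ at $N$ points of $(0,1]$. After its linearization variables are eliminated, the program (18–25) of [11], to which Theorem 1 of that paper refers, reads

$$\begin{aligned}\min\ x^TQx+c^Tx\quad\text{subject to}\quad&\mu_k^Tx+\max\{0,H_N(z_k)\}\,\|\Sigma_k^{1/2}x\|\le d_k\quad\forall k,\\&\textstyle\sum_kz_k=1,\quad z\ge0,\quad Ax=b,\quad x\in\{0,1\}^n.\end{aligned} \tag{8}$$

The next result separates (8) exponentially from (7), even if the tangent points are chosen with full knowledge of the instance.

**Theorem 2** *Fix $p\in[1/2,1)$ and $\theta\ge1$. There is $c_0>0$ such that, for every sufficiently large multiple $n$ of $8$, some feasible instance of model (C) with $K=2$ and $L=O(n^2)$, and with real $d,Q,c$, has the following property. For every choice of $N\le c_02^{n/16}$ tangent points, the value of (8) is strictly smaller than that of (QCC).*

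*Proof* All constants below depend only on $p$ and $\theta$. We have

$$(-\ln\Phi)''(t)=\frac{\Phi'(t)}{\Phi(t)^2}\int_{-\infty}^t\Phi(s)\,ds>0.$$

Hence $G'<0<G''$, and so $H'<0<H''$. Put $\gamma=H(1/2)>0$. By the implicit function theorem, for $(s_1,s_2)$ near the origin,

$$G(\gamma+s_1)+G(\gamma+s_2)\le\beta\iff s_2\ge\psi(s_1),$$

where $\psi(s)=-s+as^2+O(|s|^3)$ for some constant $a$.

Write $n=8j+8$, $r=2j+2$ and $\omega=2^{-j}$. Let $x=(y,\bar y)$, where $y=(y_{ki})$ has indices $k=1,2$ and $0\le i<r$, and impose $y+\bar y=\mathbf 1$. Choose

$$\Sigma_k=\frac{I}{2r},\qquad d_k=\gamma-2\omega,\qquad\mu_k^Tx=-\omega^3\sum_{i=0}^{r-1}2^iy_{ki}.$$

Then $x^T\Sigma_kx=1$ and $g_k(x)=\gamma+s_k$, where $s_1$ and $s_2$ range independently over the multiples of $\omega^3$ in $[-2\omega,2\omega)$. The point $s=0$ is feasible.

We minimize $f=s_1+s_2-as_1^2$. This is a quadratic function of $x$, and its constant term can be absorbed by means of $y+\bar y=\mathbf 1$. For some constant $C_1$ we have $|f|\le C_1\omega^3$ on the arc $s_2=\psi(s_1)$, $|s_1|\le2\omega$. The value of (QCC) is therefore at least $-C_1\omega^3$.

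Choose $c_1>0$ such that $|H(z)-\gamma|\le\omega$ whenever $|z-1/2|\le c_1\omega$. This interval contains an open subinterval of length $2c_1\omega/(N+1)$ free of tangent points. Let $z^*$ be its midpoint. At $z^*$, the gap between $H$ and its tangent at any of the chosen points $\tau$ is

$$\int_\tau^{z^*}(z^*-z)H''(z)\,dz\ \ge\ \Delta:=\frac{c_2\,\omega^2}{(N+1)^2},$$

for a constant $c_2>0$. For large $n$ we have $\Delta\le\omega/2$.

The point $(H(z^*)-\gamma,\ H(1-z^*)-\gamma)$ lies on the arc. Decrease its first coordinate by $\Delta$, and round both coordinates up to multiples of $\omega^3$. The resulting point lies in $[-2\omega,2\omega)^2$ and corresponds to a binary $x$ with $g_1(x),g_2(x)>0$. This $x$ is feasible for (8) with $z=(z^*,1-z^*)$.

For large $n$, the derivative $\partial f/\partial s_1$ lies in $[1/2,3/2]$ on the square. Hence at this point

$$f\le(C_1+3)\omega^3-\Delta/2.$$

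This is less than $-C_1\omega^3$ as soon as $(N+1)^2<c_2/((4C_1+6)\omega)$. Since $1/\omega=2^{n/8-1}$, the assertion follows. □

### 4.2 Number of rows

In model (N), the exponent in Theorem 1 must depend on $K$, under a standard complexity assumption. We use the theorem of Brightwell and Winkler [8] that counting the linear extensions of a partial order is #P-complete.

**Theorem 3** *Suppose that every instance of model (N) with entirely rational data, and with $K$ arbitrary, has an exact rational MILP formulation whose only integer variables are $x$ and whose encoding length is bounded by a fixed polynomial in that of the instance. Then every function in #P is computed by circuits of polynomial size.*

*Proof* Let $m\ge2$, and let $\xi_0,\dots,\xi_m$ be independent standard normal variables. Take binary variables $x_0$, $x_{ij}$ for distinct $i,j\in\{1,\dots,m\}$, and $y_1,\dots,y_r$. Put $t=2m\sum_i2^{-i}y_i$. Consider the rows

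$$x_{ij}(\xi_i-\xi_j)\le0\quad(i\ne j),\qquad x_0\xi_0+t\le0,$$

with $p=1/(2\,m!)$. This is an instance of model (N). Since linear feasibility is decidable in polynomial time, the hypothesis gives a circuit of size $\mathrm{poly}(m,r)$ for its feasible set.

Set $x_0=1$, and let $(x_{ij})$ be the indicator of a strict partial order with $\lambda$ linear extensions. The rows hold jointly with probability $\lambda\Phi(-t)/m!$. For an integer $s$ with $2\le s\le m!$, suppose that

$$\frac1{2s}\le\Phi(-t)<\frac1{2s-2}. \tag{9}$$

Then the point is feasible exactly when $\lambda\ge s$.

The solutions $t$ of (9) form an interval in $(0,2m)$, because $\Phi(-2m)\le\frac12e^{-2m^2}<p$. This interval has length at least $1/(2(m!)^2)$, because $\Phi$ is $1$-Lipschitz. With a suitable $r=O(m\ln m)$, a vector $y$ satisfying (9) can thus be found in polynomial time, by bisection and the Taylor series of $\Phi$.

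Binary search over $s$ now computes $\lambda$ with a circuit of polynomial size. The conclusion follows from [8]. □

This argument does not apply to model (C). Whether the exponent in Theorem 1 can be made independent of $K$ in that model is left open.
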